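\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\theprop}{A.\arabic{prop}}
\renewcommand{\thelem}{A.\arabic{lem}}
\newtheorem*{hpK}{Assumption K}
\newtheorem*{hpR}{Assumption R}
\newtheorem*{hpP}{Assumption P}
\newtheorem*{hpM}{Assumption M}
\newtheorem*{hpL}{Assumption L}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The level of the adaptive white noise test]{A Short Proof of the Asymptotic Level of the Adaptive White Noise Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

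\begin{abstract}
The data-driven Box--Pierce test of Guay, Guerre and Lazarov\'a (2013) keeps its level under weak white noise when its penalty is at least $(1+\epsilon)(2\ln\ln n)^{1/2}$. A short proof of this theorem is given, with no Gaussian approximation of the maximum over the orders. Up to a negligible term, the statistic is a martingale indexed by about $n^{1/2}$ blocks of innovations, and an exponential inequality followed by chaining gives the constant. Eight moments suffice instead of more than twelve, and the largest order may be of size $n^{1/2}$. Short proofs of the detection result and of the matching lower bound are included.

\medskip\noindent\emph{JEL Classification:} C12, C22.

\noindent\emph{Keywords:} weak white noise; order selection; martingale inequalities; chaining.
\end{abstract}

\maketitle

\section{Introduction}

Checking a series, or the residuals of a fitted model, for autocorrelation is a routine step in econometrics. The statistic of Box and Pierce (1970) does so by adding up the first $p$ squared sample autocorrelations. Many economic series are uncorrelated without being independent, and three lines of work bear on testing for such weak white noise. The first keeps $p$ fixed and corrects the critical values, as in Lobato (2001), Kuan and Lee (2006) and Lee (2007). The second lets $p$ diverge: the normal limit found by Hong (1996) under independence was carried over to weak white noise by Shao (2011) and Xiao and Wu (2011). The third lets the data choose $p$, as in Escanciano and Lobato (2009) and Hill and Motegi (2020), whose penalties under the null are powers of $\ln n$.

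Guay, Guerre and Lazarov\'a (2013), GGL below, showed that the much smaller penalty $(1+\epsilon)(2\ln\ln n)^{1/2}$ is enough. Their main result, Theorem 1, states that with this penalty the selected order equals $1$ with probability tending to one under the null. The test then has the right level, and the small penalty makes it adaptive rate-optimal in the sense of Spokoiny (1996). The difficulty is to bound the maximum over $p$ of the standardized statistics with the exact constant. GGL smooth the maximum and replace dependent vectors by Gaussian ones, one date at a time. This takes a third-order Lindeberg expansion, a second interpolation to handle the dependence, and a law of the iterated logarithm for weighted sums. We know of no other proof.

This paper gives a direct proof, under weaker assumptions. The idea is as follows. Let $m\asymp n^{1/2}$ and cut the innovations into $m$ blocks. The vector of the first $m$ normalized autocovariances is then essentially a sum of $m$ martingale differences in $\mathbb{R}^m$, each depending on two adjacent blocks. Expanding the square shows that any quadratic form in this martingale has a standard deviation of at most a constant times the Frobenius norm of its matrix. Now the Box--Pierce statistic is itself nearly a martingale, and its conditional variances are quadratic forms of the same kind. Its quadratic variation is therefore concentrated, which gives the tail bound
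\[
\exp(1-x^2/2)+Cx^3p^{-1/2}
\]
for the standardized martingale of order $p$. A union bound over a grid of orders produces the constant, and fourth moments take care of the remaining orders.

The ingredients are known. Approximation by $m$-dependent variables and martingales was applied to these statistics by Shao (2011) and Xiao and Wu (2011), whose work is the closest in method but treats one order at a time. The moment bound in Lemma \ref{block} is of the kind found in Liu and Wu (2010). The martingale treatment of degenerate quadratic forms follows Hall (1984). The exponential inequality is a form of Corollary 2.2 of Fan, Grama and Liu (2015), and the chaining is Kolmogorov's. From GGL we keep the reduction to a maximum and the expansion of the residuals. Our contribution is to combine these so that the Gaussian comparison disappears. Apart from Burkholder's inequality and textbook facts, everything used is proved below.

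Section \ref{test} recalls the test and lists the assumptions. Section \ref{main} states the level and consistency results, Section \ref{opt} the lower bound, and Section \ref{concl} concludes. The proofs are in Supplementary Materials A and B.

\section{Construction of the test and critical values}\label{test}

Let $u_t$ be a centered stationary process, possibly depending on $n$, with autocovariances $R_j$. The null $\mathcal{H}_0$ is that $R_j=0$ for all $j\neq0$, and $\mathcal{H}_1$ is its negation. We have $u_t=u_t(\theta_n)$ for a parameter $\theta_n$, and we observe $\widehat u_t=u_t(\widehat\theta)$, $1\le t\le n$. Directly observed data correspond to $u_t(\theta)\equiv u_t$. Put
\[
\widehat R_j=\frac1n\sum_{t=1}^{n-j}\widehat u_t\widehat u_{t+j},\qquad
\widehat S_p=n\sum_{j=1}^{n-1}K^2(j/p)\widehat R_j^2,\qquad
w_{pj}=K^2(j/p)-K^2(j),
\]
\[
E(p)=\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)K^2(j/p),\qquad
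V_\Delta^2(p)=2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)^2w_{pj}^2 .
\]
The order $\widehat p$ is the smallest integer in $[1,\overline p_n]$ that maximizes
\begin{equation}\label{crit}
\widehat S_p/\widehat R_0^2-E(p)-\gamma_nV_\Delta(p).
\end{equation}

The critical value is the one that Lee (2007) gives for $\widehat S_1$. Let $\widehat\theta_i$ be the estimate from the first $i$ observations, so that $\widehat\theta=\widehat\theta_n$, and let
\begin{align*}
\widehat\varphi_i&=n^{-1/2}\sum_{t<i}\big(u_t(\widehat\theta_i)u_{t+1}(\widehat\theta_i)-\widehat R_1\big),\\
\widehat\Gamma&=\sum_{i,j=1}^{n-1}\Big\{2\mathsf k\Big(\frac{i-j}n\Big)-\mathsf k\Big(\frac{i-j-1}n\Big)-\mathsf k\Big(\frac{i-j+1}n\Big)\Big\}\widehat\varphi_i\widehat\varphi_j,\\
\Gamma&=-\int_0^1\!\!\int_0^1\mathsf k''(r-s)\big(W(r)-rW(1)\big)\big(W(s)-sW(1)\big)\,dr\,ds.
\end{align*}
Here $W$ is a standard Brownian motion, and the kernel $\mathsf k$ is even and twice continuously differentiable on $[-1,1]$. With $z(\alpha)$ the $(1-\alpha)$ quantile of $W^2(1)/\Gamma$, the test rejects when
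\begin{equation}\label{rej}
\widehat S_{\widehat p}\ge\widehat z(\alpha)=K^2(1)\,\widehat\Gamma\,z(\alpha).
\end{equation}
As in GGL, whenever this critical value is used it is understood that $K(1)>0$ and that $\Gamma>0$ almost surely.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_q=(\E|X|^q)^{1/q}$. Constants $C$ do not depend on $n$. Dependence is measured as in Wu (2005). We assume that $u_t=F_n(\ldots,e_{t-1},e_t)$ with i.i.d.\ $e_t$. For a function $G$ of the innovations, $G^{(s)}$ is obtained by replacing $e_s$ with an independent copy. Set $\delta(j)=\|u_t-u_t^{(t-j)}\|_8$, which is $0$ for $j<0$.

\begin{hpK}[Kernel]
$K:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $(1,\infty)$, and $K(1/2)>0$.
\end{hpK}

\begin{hpR}[Regularity]
$\|u_t\|_8\le C$, $R_0\ge1/C$, and $\delta(j)\le C(1+j)^{-4-b}$ for some $b>0$ and all $j\ge0$.
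\end{hpR}

\begin{hpP}[Order and penalty]
$\overline p_n=O(n^{1/2})$ and $0<\gamma_n\to\infty$.
\end{hpP}

\begin{hpM}[Model]
$\widehat\theta-\theta_n=\Op(n^{-1/2})$ and
\[
u_t(\theta)=u_t+(\theta-\theta_n)'\dot u_t+(\theta-\theta_n)'\ddot u_t(\theta-\theta_n)+\mathfrak r_t(\theta),
\]
where, for each $C$, $\mathfrak r_t(\theta)=\op(1/n)$ uniformly in $t\le n$ and $|\theta-\theta_n|\le Cn^{-1/2}$. The process $(u_t,\dot u_t,\ddot u_t)$ is stationary with $\|\dot u_t\|_4+\|\ddot u_t\|_2\le C$. With $c_j=\E[\dot u_{t-j}u_t]$,
\[
\sum_{j\in\mathbb Z}|c_j|^2\le C,\qquad
\sup_{j\in\mathbb Z}\Big\|\sum_{t=j+1}^n(\dot u_{t-j}u_t-c_j)\Big\|_2\le Cn^{1/2}.
\]
\end{hpM}

\begin{hpL}[Lag one]
Let $G_n(s)=n^{-1/2}\sum_{t<[ns]}\big(u_t(\widehat\theta_{[ns]})u_{t+1}(\widehat\theta_{[ns]})-R_1\big)$. Under $\mathcal H_0$, $G_n$ converges in distribution in $D[0,1]$ to $\omega W$ for some $\omega>0$. Under $\mathcal H_1$, $\sup_s|G_n(s)|=\Op(1)$.
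\end{hpL}

These conditions follow from those of GGL. Their Assumptions K, R and P ask, among other things, for a smooth $K$, for $12a$ moments with $a>1$, for a decay $j^{-7-b}$, and for $\overline p_n=o(n^{a/(2a+6)})$. Their Assumption M has been split here into M and L, the latter serving only for the critical value. For observed data M is void, and L follows from the functional central limit theorem they assume. For residuals the implication is proved in Lemma \ref{cv}. The remark after its proof discusses two apparent misprints in their Assumption M.

\section{Asymptotic level and consistency}\label{main}

The first result is Theorem 1 of GGL under the present assumptions.

\begin{thm}\label{level}
Suppose that $\mathcal H_0$ and Assumptions K, M, P and R hold, and that
\begin{equation}\label{gam}
\gamma_n\ge(1+\epsilon)(2\ln\ln n)^{1/2}\quad\text{for some }\epsilon>0 .
\end{equation}
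Then $\Pb(\widehat p=1)\to1$. If Assumption L also holds, the rejection probability of the test \eqref{rej} tends to $\alpha$.
\end{thm}

The first conclusion does not involve the critical value. Any critical value that is valid for $\widehat S_1$ is thus valid for $\widehat S_{\widehat p}$.

The variance bound behind Theorem \ref{level} also holds under the alternative. It gives Theorem 2 of GGL with an explicit constant and without their analysis of cumulants of order eight. Let $N_n$ be the number of lags $j\in[1,P_n]$ with $|R_j/R_0|\ge\rho_n$.

\begin{thm}\label{power}
Under Assumptions K, L, M, P and R, the power of the test \eqref{rej} tends to one along every sequence of alternatives such that, for some $\rho_n>0$ and $P_n\in[1,\overline p_n/2]$,
\begin{equation}\label{detect}
nN_n\rho_n^2\ge\kappa_*^2\,\gamma_nP_n^{1/2},\qquad\kappa_*=4K(0)/K(1/2).
\end{equation}
\end{thm}

\section{Adaptive rate-optimality}\label{opt}

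When $\gamma_n$ is of order $\widetilde\gamma_n=(2\ln\ln n)^{1/2}$, no test can do with a vanishing constant in \eqref{detect}. This is Theorem 5 of GGL, stated here in the minimax form that their proof addresses.

\begin{thm}\label{lower}
Let $u_t$ be observed, $\overline p_n\ge n^c$ for some $c>0$, and $0<\kappa_n\to0$. There are finite families $\mathcal A_n$ of Gaussian moving averages with the following properties. Every sequence drawn from them satisfies Assumptions R and L and, for $n$ large and some $\rho_n>0$ and $P_n\le\overline p_n/2$,
\[
nN_n\rho_n^2\ge\kappa_n^2\,\widetilde\gamma_nP_n^{1/2},\qquad\widetilde\gamma_nP_n^{1/2}/N_n\to0 .
\]
Every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ over $\mathcal A_n$.
\end{thm}

GGL obtain this from an asymptotic equivalence with the Gaussian white noise model. We keep their prior, which comes from Spokoiny (1996), and compute the second moment of the likelihood ratio directly, as Cai and Ma (2013) do for covariance matrices. Related lower bounds for Toeplitz matrices are in Butucea and Zgheib (2016).

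\section{Concluding remarks}\label{concl}

The level of the adaptive test follows from one variance bound for quadratic forms, an exponential inequality and chaining. The same variance bound gives consistency. We have not revisited the studentized variant of the test or the comparisons with other tests made by GGL. The restriction $\overline p_n=O(n^{1/2})$ lets both the length and the number of the blocks exceed the number of lags. The choice $\overline p_n=n-1$ of their simulations is covered by neither proof.

\section{References}

\begingroup\small\parindent=0pt\parskip=3pt

\textsc{Box, G.E.P.} and \textsc{D.A. Pierce} (1970). Distribution of Residual Autocorrelations in Autoregressive-Integrated Moving Average Time Series Models. \textit{Journal of the American Statistical Association} \textbf{65}, 1509--1526.

\textsc{Burkholder, D.L.} (1973). Distribution Function Inequalities for Martingales. \textit{The Annals of Probability} \textbf{1}, 19--42.

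\textsc{Butucea, C.} and \textsc{R. Zgheib} (2016). Sharp Minimax Tests for Large Toeplitz Covariance Matrices with Repeated Observations. \textit{Journal of Multivariate Analysis} \textbf{146}, 164--176.

\textsc{Cai, T.T.} and \textsc{Z. Ma} (2013). Optimal Hypothesis Testing for High Dimensional Covariance Matrices. \textit{Bernoulli} \textbf{19}, 2359--2388.

\textsc{Doukhan, P.} and \textsc{S. Louhichi} (1999). A New Weak Dependence Condition and Applications to Moment Inequalities. \textit{Stochastic Processes and their Applications} \textbf{84}, 313--342.

\textsc{Escanciano, J.C.} and \textsc{I.N. Lobato} (2009). An Automatic Portmanteau Test for Serial Correlation. \textit{Journal of Econometrics} \textbf{151}, 140--149.

\textsc{Fan, X.}, \textsc{I. Grama} and \textsc{Q. Liu} (2015). Exponential Inequalities for Martingales with Applications. \textit{Electronic Journal of Probability} \textbf{20}, no.~1, 1--22.

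\textsc{Guay, A.}, \textsc{E. Guerre} and \textsc{\v S. Lazarov\'a} (2013). Robust Adaptive Rate-Optimal Testing for the White Noise Hypothesis. \textit{Journal of Econometrics} \textbf{176}, 134--145. Statements are quoted from arXiv:1106.2014, version of 2 November 2012.

\textsc{Hall, P.} (1984). Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators. \textit{Journal of Multivariate Analysis} \textbf{14}, 1--16.

\textsc{Hill, J.B.} and \textsc{K. Motegi} (2020). A Max-Correlation White Noise Test for Weakly Dependent Time Series. \textit{Econometric Theory} \textbf{36}, 907--960.

\textsc{Hong, Y.} (1996). Consistent Testing for Serial Correlation of Unknown Form. \textit{Econometrica} \textbf{64}, 837--864.

\textsc{Kuan, C.M.} and \textsc{W.M. Lee} (2006). Robust M Tests without Consistent Estimation of the Asymptotic Covariance Matrix. \textit{Journal of the American Statistical Association} \textbf{101}, 1264--1275.

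\textsc{Lee, W.M.} (2007). Robust M Tests Using Kernel-based Estimators with Bandwidth Equal to Sample Size. \textit{Economics Letters} \textbf{96}, 295--300.

\textsc{Liu, W.} and \textsc{W.B. Wu} (2010). Asymptotics of Spectral Density Estimates. \textit{Econometric Theory} \textbf{26}, 1218--1245.

\textsc{Lobato, I.N.} (2001). Testing That a Dependent Process Is Uncorrelated. \textit{Journal of the American Statistical Association} \textbf{96}, 1066--1076.

\textsc{Shao, X.} (2011). Testing for White Noise under Unknown Dependence and its Applications to Goodness-of-Fit for Time Series Models. \textit{Econometric Theory} \textbf{27}, 312--343.

\textsc{Spokoiny, V.G.} (1996). Adaptive Hypothesis Testing Using Wavelets. \textit{The Annals of Statistics} \textbf{24}, 2477--2498.

\textsc{Wu, W.B.} (2005). Nonlinear System Theory: Another Look at Dependence. \textit{Proceedings of the National Academy of Sciences} \textbf{102}, 14150--14154.

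\textsc{Xiao, H.} and \textsc{W.B. Wu} (2011). Asymptotic Inference of Autocovariances of Stationary Processes. arXiv:1105.3423.

\endgroup

\section*{Supplementary Material A: proofs of main results}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

Throughout, $n$ is large and $\sd(X)=\Var^{1/2}(X)$. Burkholder's (1973) inequality, combined with Minkowski's, states that martingale differences $x_k$ satisfy
\begin{equation}\label{burk}
\Big\|\sum_kx_k\Big\|_q^2\le C\sum_k\|x_k\|_q^2,\qquad2\le q\le8 .
\end{equation}
The test is scale invariant, so we take $R_0=1$, except in Lemma \ref{cv} where this is not needed.

Let $m=2^J$ be the smallest power of two larger than both $\overline p_n$ and $n^{1/2}$, so that $n<m^2\le Cn$. Let $\overline u_t=\E[u_t\mid e_{t-m+1},\ldots,e_t]$, and define vectors of $\mathbb R^m$ by
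\[
\widehat Z_j=\frac{n^{1/2}\widehat R_j}{\widehat R_0},\qquad
\mu_j=n^{1/2}\Big(1-\frac jn\Big)R_j,\qquad
Y_j=n^{-1/2}\sum_{t=1}^{n-j}\big(\overline u_t\overline u_{t+j}-\E[\overline u_t\overline u_{t+j}]\big).
\]
Set $\Sigma=\Var(Y)$, $w_p=(w_{pj})_{j\le m}$ for $1\le p<m$, $w_0=0$, and $\sigma_p=2^{1/2}|w_p|$.

The following results hold under Assumptions K, M, P and R, and are proved in Supplementary Material B. The first three are routine. They concern the weights, the covariance matrix and the residuals.

\begin{lem}\label{weights}
The $w_{pj}$ lie in $[0,K^2(0)]$, are nondecreasing in $p$, and vanish for $j>p$. Moreover $|w_q-w_p|^2\le K^4(0)(q-p)$ for $0\le p\le q$, and $\sigma_p^2\ge p/C$ for $p\ge2$.
\end{lem}

\begin{lem}\label{cov}
$\sum_j(1-\Sigma_{jj})_+\le C$. Under $\mathcal H_0$, $|\Sigma-I|\le C$.
\end{lem}

\begin{lem}\label{resid}
$\widehat R_0=1+\Op(n^{-1/2})$ and $|\widehat Z-\mu-Y|=\Op(1)$.
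\end{lem}

The next two lemmas describe the martingale structure.

\begin{lem}\label{block}
There are independent $\xi_1,\ldots,\xi_m$ such that $Y=\sum_{k=1}^mD_k$, where $D_k$ is a function of $(\xi_{k-1},\xi_k)$ and, with $\E_k=\E[\,\cdot\mid\xi_1,\ldots,\xi_k]$,
\[
\E_{k-1}D_k=0,\qquad\|v'D_k\|_4\le C|v|m^{-1/2}\quad\text{for all }v\in\mathbb R^m.
\]
\end{lem}

Put $M_k=\sum_{i\le k}D_i$ and $\Sigma_k=\Var(D_k)$. For $k\le0$ we set $\xi_k=0$, $D_k=M_k=0$ and $\E_k=\E$. Lemma \ref{block} and \eqref{burk} give
\begin{equation}\label{lin}
\|v'M_k\|_4\le C|v|,\qquad\|\Sigma_k\|_{\rm op}\le C/m,\qquad\Sigma=\sum_k\Sigma_k .
\end{equation}
For a symmetric matrix $A$ and a vector $w$, define
\[
d_k(A)=2M_{k-2}'AD_k,\qquad T(w)=\sum_{k=1}^md_k(\diag w),\qquad T_p=T(w_p).
\]
The $d_k(A)$ are martingale differences, and $T(w)$ is linear in $w$.

\begin{lem}\label{quad}
For all symmetric $A$, all $w\in\mathbb R^m$ and all $k\le m$:

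(i) $\|d_k(A)\|_4\le C|A|m^{-1/2}$ and $\|T(w)\|_4\le C|w|$;

(ii) $\sum_jw_j(Y_j^2-\Sigma_{jj})=T(w)+\sum_jw_j\zeta_j$, where the $\zeta_j$ do not depend on $w$ and $\|\zeta_j\|_2\le Cm^{-1/2}$;

(iii) $\sd(M_k'AM_k)\le C|A|$.
\end{lem}

The two propositions below take the place of the Gaussian approximation.

\begin{prop}\label{tail}
Under $\mathcal H_0$, if $\max_j|w_j|\le K^2(0)$, $\sigma\ge\max(1,2^{1/2}|w|)$ and $x\ge1$, then
\[
\Pb\big(T(w)\ge x\sigma\big)\le\exp(1-x^2/2)+Cx^3/\sigma .
\]
\end{prop}

\begin{prop}\label{max}
Under $\mathcal H_0$, $\max_{2\le p<m}T_p/\sigma_p\le(1+\op(1))(2\ln\ln n)^{1/2}$.
\end{prop}

The last lemma concerns the critical value.

\begin{lem}\label{cv}
(i) Under Assumption L, $\widehat z(\alpha)=\Op(1)$, and $\Pb(\widehat S_1\ge\widehat z(\alpha))\to\alpha$ under $\mathcal H_0$.

(ii) Given Assumption R, Assumption M of GGL implies Assumptions M and L.
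\end{lem}

\subsection{Proof of Theorem \ref{level}}

Subtract from \eqref{crit} its value at $p=1$. If $\widehat p\ne1$, then for some $2\le p<m$,
\[
\widehat T_p:=\sum_jw_{pj}\big(\widehat Z_j^2-1+j/n\big)>\gamma_nV_\Delta(p)\ge(1-m/n)\gamma_n\sigma_p .
\]
By \eqref{gam}, Proposition \ref{max} and $\sigma_p^2\ge p/C$, it is enough to show that $\widehat T_p-T_p=\Op(p^{1/2})$ uniformly in $p$. Lemma \ref{quad}-(ii) gives
\[
|\widehat T_p-T_p|\le C\sum_{j\le p}\Big(|\Sigma_{jj}-1|+\frac jn\Big)+C\sum_{j\le p}|\zeta_j|+C\sum_{j\le p}|\widehat Z_j^2-Y_j^2| .
\]
The first sum is at most $Cp^{1/2}$ by Lemma \ref{cov}. The second is at most $p^{1/2}\sum_{j\le m}j^{-1/2}|\zeta_j|$, and this last sum has bounded mean. Since $\mu=0$, Lemma \ref{resid} bounds the third by
\[
|\widehat Z-Y|^2+2|\widehat Z-Y|\Big(\sum_{j\le p}Y_j^2\Big)^{1/2}\le\Op(1)\Big(1+p^{1/2}\max_{0\le r\le J}B_r^{1/2}\Big),
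\]
where $B_r=2^{-r}\sum_{j\le2^r}Y_j^2$. By \eqref{lin} and Lemma \ref{quad}-(iii), $\E B_r\le C$ and $\sd(B_r)\le C2^{-r/2}$. Hence $\E\max_rB_r\le C+\sum_r\sd(B_r)\le C$.

This proves that $\Pb(\widehat p=1)\to1$. The level follows from Lemma \ref{cv}-(i). \hfill$\Box$

\subsection{Proof of Theorem \ref{power}}

We may take $P_n$ to be an integer. As in GGL, we compare $\widehat p$ with $p=2P_n$. Let $A=\diag(K^2(j/p))_{j\le m}$ and $\nu^2=\mu'A\mu$. By \eqref{detect} and Lemma \ref{weights},
\[
\nu^2\ge\tfrac14K^2(1/2)\,nN_n\rho_n^2\ge4K^2(0)\gamma_nP_n^{1/2}\ge2\gamma_nV_\Delta(p).
\]
In particular $\nu^2/p^{1/2}\to\infty$. We have $|A\mu|\le C\nu$, and \eqref{lin} gives $\mu'AY=\Op(\nu)$ and $|AY|=\Op(p^{1/2})$. Lemmas \ref{cov} and \ref{quad}-(iii) give $Y'AY\ge E(p)-\Op(p^{1/2})$. Thus, by Lemma \ref{resid},
\begin{align*}
\widehat S_p/\widehat R_0^2=\widehat Z'A\widehat Z&\ge(\mu+Y)'A(\mu+Y)-2|A(\mu+Y)|\,|\widehat Z-\mu-Y|\\
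&\ge\nu^2+E(p)-\Op(\nu+p^{1/2}).
\end{align*}
Now $\widehat S_{\widehat p}/\widehat R_0^2$ is at least the maximum of \eqref{crit}, hence at least $\nu^2(1/2-\op(1))$. This diverges, while $\widehat z(\alpha)/\widehat R_0^2=\Op(1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

Let $c'=\min(c/2,1/20)$ and let $\mathcal P$ be the set of powers of two in $[n^{c'/2},n^{c'}]$, so that $\#\mathcal P\asymp\ln n$. With i.i.d.\ standard normal $\varepsilon_t$, let $\mathcal A_n$ consist of the processes
\[
u_t=\varepsilon_t+y_t,\qquad y_t=\sum_{p<j\le2p}\psi_j\varepsilon_{t-j},\qquad\psi_j=\pm\beta_p,\qquad\beta_p^2=\frac{8\kappa_n^2\widetilde\gamma_n}{np^{1/2}},\qquad p\in\mathcal P .
\]
Set $\psi_j=0$ for the other $j\ge0$. Note that $p\beta_p\le\tau:=n^{-2/5}$.

We first check the conditions. Since $R_0\le2$ and $R_j=\psi_j$ for $p<j\le2p$, the two displayed conditions hold with $P_n=2p$ and $\rho_n=\beta_p/2$. Since $|\psi_j|\le Cj^{-8}$, Assumption R holds, as does its stronger version in GGL. In
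\[
u_tu_{t+1}-R_1-\varepsilon_t\varepsilon_{t+1}=\varepsilon_{t+1}y_t+\varepsilon_ty_{t+1}+(y_ty_{t+1}-R_1),
\]
the first two terms on the right are martingale differences of variance at most $\tau^2$, and the third has $L^1$ norm at most $2\tau^2=o(n^{-1/2})$. By Doob's inequality $G_n$ has the same limit $W$ as for $\varepsilon_t$, which gives Assumption L.

The covariance matrix of $(u_1,\ldots,u_n)$ is $I+A$ with $A=(\psi_{|s-t|})_{s,t}+A_1$. Absolute row sums bound the operator norms of the two parts of $A$ by $2\tau$ and $\tau^2$. Let $\Lambda_A$ be the likelihood ratio with respect to $N(0,I)$. For two members of $\mathcal A_n$, a Gaussian integral under $N(0,I)$ gives
\[
\E[\Lambda_A\Lambda_{\widetilde A}]=\det(I-A\widetilde A)^{-1/2}=\exp\Big(\sum_j(n-j)\psi_j\widetilde\psi_j+O(n\tau^3)\Big),
\]
where $n\tau^3\to0$. The sum vanishes if the two values of $p$ differ. If they agree, the average of its exponential over the signs is at most
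\[
\cosh^p(n\beta_p^2)\le\exp(pn^2\beta_p^4/2)=(\ln n)^{64\kappa_n^4}.
\]
Let $\Lambda$ be the average of $\Lambda_A$ over a uniform $p\in\mathcal P$ and uniform signs. Then
\[
\E\Lambda^2\le(1+o(1))\big(1+(\ln n)^{64\kappa_n^4}/\#\mathcal P\big)\to1,
\]
so $\E|\Lambda-1|\to0$. The average power of any test thus exceeds its size under $N(0,I)$ by at most $o(1)$. \hfill$\Box$

\section*{Supplementary Material B: proofs of intermediary results}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{B.\arabic{subsection}}

\subsection{Proof of Lemma \ref{weights}}

The first sentence follows from Assumption K. We have $\sum_jw_{pj}=\sum_{1\le j<p}K^2(j/p)$. Since $(j+1)/(p+1)\ge j/p$ for $j\le p$, this sum grows by at most $K^2(0)$ when $p$ grows by one. Hence
\[
|w_q-w_p|^2\le K^2(0)\sum_j(w_{qj}-w_{pj})\le K^4(0)(q-p).
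\]
For $p\ge2$, the Cauchy--Schwarz inequality gives $p^{1/2}|w_p|\ge\sum_jw_{pj}\ge[p/2]K^2(1/2)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{cov}}

Let $u_t^{[g]}=\E[u_t\mid e_{t-g+1},\ldots,e_t]$. The increment $u_t^{[g+1]}-u_t^{[g]}$ is a conditional expectation of $u_t-u_t^{(t-g)}$, so that
\begin{equation}\label{trunc}
\|u_t-u_t^{[g]}\|_8\le\sum_{j\ge g}\delta(j)\le Cg^{-3-b}.
\end{equation}
We use the standard largest-gap argument; see Doukhan and Louhichi (1999). Take four dates whose largest gap between neighbors is $g\ge1$, and replace each $u_t$ to the right of that gap by $u_t^{[g]}$. The two groups become independent, so their joint cumulant vanishes. By multilinearity and \eqref{trunc}, the original cumulant is $O(g^{-3-b})$. Up to translation there are $O(g^2)$ such quadruples. In the same way $R_g=O(g^{-3-b})$. Therefore
\begin{equation}\label{cum}
\sum_g|R_g|+\sum_{r,s,t}|\Cum(u_0,u_r,u_s,u_t)|\le C .
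\end{equation}

For $0\le j\le m$ let $Z_j=n^{-1/2}\sum_{t\le n-j}(u_tu_{t+j}-R_j)$. Then $\Cov(Z_j,Z_l)$ equals
\[
\frac1n\sum_{s\le n-j}\sum_{t\le n-l}\big\{R_{t-s}R_{t-s+l-j}+R_{t-s+l}R_{t-s-j}+\Cum(u_s,u_{s+j},u_t,u_{t+l})\big\}.
\]
By \eqref{cum} and \eqref{trunc},
\begin{equation}\label{ZY}
\|Z_j\|_2\le C\quad(0\le j\le m),\qquad\|Z_j-Y_j\|_2\le Cn^{1/2}m^{-3}\le Cm^{-2}\quad(1\le j\le m).
\end{equation}
Thus the differences $\Sigma_{jl}-\Cov(Z_j,Z_l)$ have a bounded absolute sum over $1\le j,l\le m$. By \eqref{cum}, so do the contributions of the cumulants.

Under $\mathcal H_0$ the two products of covariances contribute exactly $(1-j/n)\mathbb I(j=l)$. In general, for $j=l$, the first contributes at least $1-j/n$. The second is bounded by $\sum_g|R_{g+j}R_{g-j}|$, whose sum over $j$ is at most $C$. Both claims follow since $\sum_{j\le m}j/n\le C$. \hfill$\Box$

\subsection{Proof of Lemma \ref{resid}}

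By Assumption M, $\widehat u_t=u_t+(\widehat\theta-\theta_n)'\dot u_t+a_t$ with $n^{-1}\sum_ta_t^2=\Op(n^{-2})$. The Cauchy--Schwarz inequality gives, uniformly in $j$,
\begin{equation}\label{expand}
\widehat R_j=\frac1n\sum_{t=1}^{n-j}u_tu_{t+j}+(\widehat\theta-\theta_n)'H_j+\Op(1/n),\qquad H_j=\frac1n\sum_{t=1}^{n-j}(\dot u_tu_{t+j}+u_t\dot u_{t+j}).
\end{equation}
Apply the last bound of Assumption M at $j$ and at $-j$, removing $2j$ terms in the second case. For $0\le j\le m$ this gives $\|H_j\|_2\le|c_j|+|c_{-j}|+Cn^{-1/2}$, so that $\sum_{j=0}^m|H_j|^2=\Op(1)$. With \eqref{ZY}, it follows that $\widehat R_0=1+\Op(n^{-1/2})$ and $|\widehat R_0\widehat Z-\mu-Y|=\Op(1)$. Finally $|\mu|+|Y|=\Op(n^{1/2})$ by \eqref{cum} and \eqref{ZY}, whence $|(\widehat R_0-1)\widehat Z|=\Op(1)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{block}}

Let $\xi_k=(e_s:(2k-3)m<s\le(2k-1)m)$ for $1\le k\le m$, and let $D_k=\E_kY-\E_{k-1}Y$. Since $m^2>n$, these blocks determine $Y$, so $Y=\sum_kD_k$. A product $\overline u_t\overline u_{t+j}$ involves at most $2m$ consecutive innovations, and so is a function of some pair $(\xi_{i-1},\xi_i)$. It contributes to $D_k$ only for $k=i-1$ and $k=i$, in both cases by a function of $(\xi_{k-1},\xi_k)$.

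Let $\mathcal F_s=\sigma(e_t,t\le s)$. For a function $G$ of the innovations, $\E[G|\mathcal F_s]-\E[G|\mathcal F_{s-1}]=\E[G-G^{(s)}|\mathcal F_s]$. So \eqref{burk} gives
\begin{equation}\label{es}
\big\|\E[G|\mathcal F_{s_2}]-\E[G|\mathcal F_{s_1}]\big\|_q^2\le C\sum_{s_1<s\le s_2}\|G-G^{(s)}\|_q^2 .
\end{equation}
By Jensen's inequality $\|\overline u_t-\overline u_t^{(s)}\|_8\le\delta(t-s)$. Hence, by \eqref{es} and Young's inequality, finite linear combinations satisfy
\[
\Big\|\sum_ta_t\overline u_t\Big\|_8^2\le C\sum_s\Big(\sum_t|a_t|\delta(t-s)\Big)^2\le C\sum_ta_t^2 .
\]
Now take $G=v'Y$. With all dates restricted to $[1,n]$,
\[
G-G^{(s)}=n^{-1/2}\sum_t\big(\overline u_t-\overline u_t^{(s)}\big)\Big(\sum_jv_j\overline u_{t+j}+\sum_jv_j\overline u_{t-j}^{(s)}\Big).
\]
H\"older's inequality gives $\|G-G^{(s)}\|_4\le C|v|n^{-1/2}$. Applying \eqref{es} to block $k$ yields $\|v'D_k\|_4^2\le C|v|^2m/n\le C|v|^2/m$. \hfill$\Box$

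\subsection{Proof of Lemma \ref{quad}}

(i) The vectors $M_{k-2}$ and $D_k$ are independent. Condition on $M_{k-2}$, then apply \eqref{lin} to the rows $A_j$ of $A$:
\[
\|d_k(A)\|_4^2\le\frac Cm\|AM_{k-2}\|_4^2\le\frac Cm\sum_j\|A_jM_{k-2}\|_4^2\le\frac Cm|A|^2 .
\]
By \eqref{burk}, $\|\sum_{i\le k}d_i(A)\|_4\le C|A|$, which includes the bound for $T(w)$.

(ii) Expanding the square gives
\begin{equation}\label{square}
M_k'AM_k=\sum_{i\le k}d_i(A)+r_k(A),\qquad r_k(A)=\sum_{i\le k}(2D_{i-1}+D_i)'AD_i .
\end{equation}
Let $A=vv'$ with $|v|=1$. The terms of $r_k(A)$ have $L^2$ norm at most $C/m$, and two of them are independent when their indices differ by more than $2$. Hence $\sd(r_k(vv'))\le Cm^{-1/2}$. Take $\zeta_j=r_m(vv')-\E r_m(vv')$, with $v$ the $j$th coordinate vector, and center \eqref{square}.

(iii) Write $A=\sum_{l\le m}\lambda_lv_lv_l'$ with orthonormal $v_l$. Then
\[
\sd(r_k(A))\le Cm^{-1/2}\sum_l|\lambda_l|\le C|A|.
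\]
The other term of \eqref{square} was bounded in (i). \hfill$\Box$

\subsection{Proof of Proposition \ref{tail}}

Let $A=\diag w$, $d_k=d_k(A)$ and $Q=\sum_kd_k^2$. Note that $|A|=|w|\le Cm^{1/2}$.

\medskip\noindent\textbf{Step 1: the quadratic variation.} Since $D_k$ is independent of $\xi_1,\ldots,\xi_{k-2}$,
\[
\E_{k-2}d_k^2=4M_{k-2}'A\Sigma_kAM_{k-2}.
\]
The numbers $\tr(A\Sigma_kA\Sigma_i)$ are nonnegative and symmetric in $(i,k)$. So, by Lemma \ref{cov},
\[
\E Q=4\sum_k\sum_{i\le k-2}\tr(A\Sigma_kA\Sigma_i)\le2\tr(A\Sigma A\Sigma)\le2|A\Sigma|^2\le2(|w|+C)^2\le\sigma^2+C\sigma .
\]
The variables $d_k^2-\E_{k-2}d_k^2$ are orthogonal when their indices differ by $2$ or more. Also $|A\Sigma_kA|\le C|w|/m$ by \eqref{lin}. Lemma \ref{quad}-(i) and (iii) therefore give
\[
\sd(Q)\le\Big(3\sum_k\E d_k^4\Big)^{1/2}+\sum_k\sd(\E_{k-2}d_k^2)\le C|w|^2m^{-1/2}+C|w|\le C\sigma .
\]
Thus $\E(Q-\sigma^2)_+\le C\sigma$.

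\medskip\noindent\textbf{Step 2: the exponential bound.} The function $f(y)=\exp(y-y^2/2)$ has $f(0)=f'(0)=1$, $f''(0)=0$ and a bounded third derivative. So $f(y)\le1+y+c_*|y|^3$ for an absolute constant $c_*$. With $\lambda=x/\sigma$, it follows that
\[
\E_{k-1}f(\lambda d_k)\le\exp\big(c_*\lambda^3\E_{k-1}|d_k|^3\big).
\]
Successive conditioning gives $\E\exp(\lambda T(w)-U)\le\exp(x^2/2)$, where
\[
U=\frac{\lambda^2}2(Q-\sigma^2)_++c_*\lambda^3\sum_k\E_{k-1}|d_k|^3 .
\]
By Markov's inequality, $\Pb(T(w)\ge x\sigma,\ U\le1)\le\exp(1-x^2/2)$. By Step 1 and Lemma \ref{quad}-(i),
\[
\Pb(U>1)\le\E U\le C\lambda^2\sigma+C\lambda^3|w|^3m^{-1/2}\le Cx^3/\sigma .
\]
Adding the two bounds proves the proposition. \hfill$\Box$

\subsection{Proof of Proposition \ref{max}}

Let $\pi_ip$ be the integer obtained by keeping the $i$ leading binary digits of $p$ and setting the others to zero. Thus $\pi_0p=0$, and $\pi_ip=p$ for $i$ large.

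\medskip\noindent\textbf{Step 1: fourth moments.} Lemmas \ref{weights} and \ref{quad}-(i) give $\E|T_q-T_p|^4\le C(q-p)^2$. As $p$ runs over $[2^{r-1},2^r)$, the pair $(\pi_ip,\pi_{i+1}p)$ takes at most $2^i$ values, and its entries differ by at most $2^{r-1-i}$. The maximum of $p^{-2}|T_{\pi_{i+1}p}-T_{\pi_ip}|^4$ over this range therefore has mean at most $C2^{-i}$. Sum over $r\le\ell$, take fourth roots, and sum over $i\ge i_0$. For $\ell\le J$ and $i_0\ge0$ this gives
\begin{equation}\label{chain}
\Big\|\max_{2\le p<2^\ell}|T_p-T_{\pi_{i_0}p}|/\sigma_p\Big\|_4\le C(\ell2^{-i_0})^{1/4}.
\end{equation}
Let $h=\lceil\log_2J\rceil$. With $(\ell,i_0)=(6h,0)$, \eqref{chain} shows that the orders $p<2^{6h}$ contribute $\Op((\ln J)^{1/4})$ to the maximum. With $(\ell,i_0)=(J,h)$, it shows that replacing $T_p$ by $T_{\pi_hp}$ costs $\Op(1)$. Both are negligible against $(\ln J)^{1/2}$.

\medskip\noindent\textbf{Step 2: two union bounds.} It remains to bound $T_q$ for $q=\pi_hp$ and $2^{6h}\le p<m$. Fix $\eta>0$ and put $x=(1+\eta)(2\ln J)^{1/2}$. Since $q-\pi_iq\le2^{1-i}q$, Lemma \ref{weights} gives an $i\ge1$, not depending on $n$ or $q$, such that $2^{1/2}|w_q-w_{\pi_iq}|\le\eta\sigma_q$. There are at most $2^iJ$ values of $\pi_iq$ and at most $J^2$ values of $q$. All are at least $J^6$, so $\sigma_q\ge\sigma_{\pi_iq}\ge J^3/C$. Proposition \ref{tail} gives
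\begin{align*}
\Pb\big(T_{\pi_iq}\ge x\sigma_{\pi_iq}\text{ for some }q\big)&\le C2^iJ\big(J^{-(1+\eta)^2}+x^3J^{-3}\big)\to0,\\
\Pb\big(T_q-T_{\pi_iq}\ge2x\,\eta\sigma_q\text{ for some }q\big)&\le CJ^2\big(J^{-4}+x^3\eta^{-1}J^{-3}\big)\to0 .
\end{align*}
Outside these two events, $T_{\pi_hp}\le(1+2\eta)x\sigma_p$ for all such $p$. The result follows because $\eta$ is arbitrary and $\ln J=\ln\ln n+O(1)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{cv}}

(i) This is the argument of Lee (2007). We have $G_n(1)=n^{1/2}(\widehat R_1-R_1)+o(1)$, so that $\widehat\varphi_i=G_n(i/n)-(i/n)G_n(1)+\op(1)$ uniformly in $i$. The coefficient of $\widehat\varphi_i\widehat\varphi_j$ in $\widehat\Gamma$ is $-n^{-2}\{\mathsf k''((i-j)/n)+o(1)\}$, uniformly in $i$ and $j$. Hence $\widehat\Gamma=\Op(1)$. Under $\mathcal H_0$, the continuous mapping theorem shows that $(n\widehat R_1^2,\widehat\Gamma)$ converges in distribution to $\omega^2(W^2(1),\Gamma)$. Since $W(1)$ is independent of $\Gamma$, the ratio $W^2(1)/\Gamma$ has a continuous law. The claim follows from $\widehat S_1=K^2(1)n\widehat R_1^2$.

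(ii) Let $U_n(s)=n^{-1/2}\sum_{t<[ns]}(u_tu_{t+1}-R_1)$. Part (i) of the assumption of GGL says that $(n^{1/2}(\widehat\theta_{[ns]}-\theta_n),U_n(s))$ converges to a Brownian motion of full rank. In particular $\max_i|\widehat\theta_i-\theta_n|=\Op(n^{-1/2})$. Part (ii) contains the rest of our Assumption M, with $\sum_j|c_j|^2\le C$ strengthened to $\sum_j\E|\dot u_{t-j}u_t|^2\le C$. As in \eqref{expand}, uniformly in $s$,
\begin{equation}\label{Gn}
\begin{split}
G_n(s)&=U_n(s)+n^{1/2}(\widehat\theta_{[ns]}-\theta_n)'H(s)+\op(1),\\
H(s)&=\frac1n\sum_{t<[ns]}(\dot u_tu_{t+1}+u_t\dot u_{t+1}).
\end{split}
\end{equation}
By the ergodic theorem in $L^2$, $\ell^{-1}\sum_{j=1}^\ell\E[|\dot u_0|^2u_j^2]\to R_0\E|\dot u_0|^2$ as $\ell\to\infty$. The strengthened summability therefore forces $\dot u_t=0$. So $G_n=U_n+\op(1)$, and Assumption L holds. \hfill$\Box$

\medskip\noindent\textbf{Remark.} As printed, the assumption of GGL thus excludes any first-order estimation effect. It is presumably meant with $\sum_j|c_j|^2\le C$, and with $sn^{1/2}(\widehat\theta_{[ns]}-\theta_n)$ in the limit theorem. That version also implies Assumption M, so it too gives $\Pb(\widehat p=1)\to1$.

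It also gives \eqref{Gn} on $[\eta,1]$ for every $\eta>0$. For a process that does not change with $n$, the ergodic theorem and Assumption M give $H(s)\to s(c_1+c_{-1})$ uniformly. Hence $G_n$ converges on $[\eta,1]$ to a nondegenerate Brownian motion. All that Assumption L then adds is that $G_n$ be negligible near $s=0$. This is a condition on the earliest recursive estimates in Lee's critical value, and it plays no part in the selection of the order.

\end{document}
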